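# The Number of Priorities Needed to Simulate Blocked Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher (2013) showed that the four propositional defeasible logics of the **DL** framework simulate one another with respect to addition of facts. We determine how much of the superiority relation such simulations need. The ambiguity blocking logics need none of it. An ambiguity propagating logic can simulate any theory on $n$ propositions with $4n$ priorities. If the strict rules are acyclic then $n+O(\log n)$ priorities suffice, and in the worst case $n-3$ are necessary, however large the simulating theory is. A linear number is necessary even for some theories that consist only of unprioritized defeasible rules. Finally, for any fixed $1\le a<b$ we construct theories whose ambiguity propagating simulations do not exist with fewer than $a$ priorities, exist with $a$, have exponential size with fewer than $b$, and can have linear size with $b$.

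## 1 Introduction

The logics of the **DL** framework (Antoniou et al. 2000; Billington et al. 2010) differ on whether ambiguity is blocked or propagated, and on whether rules defeat their competitors individually or as a team. Maher (2012; 2013) compared them by asking whether a theory in one logic can be replaced by a theory in another that draws the same conclusions whatever facts are added. By this measure all four are equally expressive. The least expected case is that propagation can simulate blocking.

That simulation relies heavily on the superiority relation. It uses four priorities for each proposition, and up to quadratically many more for pairs of opposing rules. Some of them make a strict rule inferior to a defeasible one. It is natural to suspect that these priorities are dispensable. Antoniou et al. (2001) showed that, for a fixed theory in the standard blocking logic, strict rules can be kept out of the superiority relation and the relation can then be removed altogether. Lam and Governatori (2011) developed an alternative to those transformations for use across the variants of the logic. We know of no earlier lower bound on the number of priorities needed under addition of facts.

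In this paper we show how far the simulation can be improved. The number of priorities can be made independent of the number of rules. When the strict rules are acyclic it can be reduced to asymptotically one per proposition, and this is optimal. We also show that there are theories that can be simulated with a single priority, but whose polynomial-size simulations need almost linearly many.

Priorities in a propagating logic resemble negations in a Boolean circuit, and we borrow tools from that subject. The outcome is different, however. Logarithmically many negations suffice for any circuit, at polynomial cost (Markov 1958; Fischer 1975), whereas priorities admit no such compression.

The next two sections recall the logics and the notion of simulation. Section 4 gives the upper bounds. Sections 5 and 6 give lower bounds that hold for simulations of any size, and Section 7 addresses size. The proofs are in the appendix.

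## 2 Defeasible Logic

A *defeasible theory* $D=(F,R,>)$ has a finite set $F$ of literals (the facts), a finite set $R$ of rules, and an acyclic superiority relation $>$ on $R$. A rule $r$ has a set of literals $B_r$ as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The complement of a literal $q$ is ${\sim}q$, and rules for $q$ and ${\sim}q$ *oppose* each other. We write $R[q]$, $R_s[q]$ and $R_{sd}[q]$ for the rules, the strict rules, and the strict or defeasible rules with head $q$. The size $|D|$ is the number of symbols in $D$.

Conclusions have the form $+tq$ or $-tq$, where $t$ is a tag. The tag $\Delta$ expresses strict provability. Each logic $\mathbf{DL}(d)$ has a principal tag $d$. The tags $\partial$ and $\partial^*$ block ambiguity, while $\delta$ and $\delta^*$ propagate it. Starred tags use individual defeat and unstarred tags use team defeat. We write $d'$ for the tag that evaluates the bodies of opposing rules. Thus $d'=d$ in the blocking logics, while $\delta'$ and $(\delta^*)'$ are the support tags $\sigma$ and $\sigma^*$.

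We present the inference rules in three-valued form (cf. Maher and Governatori 1999). Give $tq$ the value $1$ if $+tq$ has been inferred, $0$ if $-tq$ has been inferred, and $\frac12$ otherwise. Let $\wedge$ and $\vee$ be minimum and maximum, let $\overline{x}=1-x$, and let $tB=\bigwedge_{q\in B}tq$. Then

$$\Delta q=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta B_r, \tag{1}$$

$$dq=\Delta q\vee V(q),\qquad\text{where } V(q)=\overline{\Delta{\sim}q}\wedge W(q). \tag{2}$$

For team defeat and individual defeat, respectively, $W(q)$ is

$$\Big(\bigvee_{r\in R_{sd}[q]}dB_r\Big)\wedge\bigwedge_{s\in R[{\sim}q]}\Big(\overline{d'B_s}\vee\bigvee_{r\in R_{sd}[q],\,r>s}dB_r\Big)
\qquad\text{and}\qquad
\bigvee_{r\in R_{sd}[q]}\Big(dB_r\wedge\bigwedge_{s\in R[{\sim}q],\,r\not>s}\overline{d'B_s}\Big).$$

The propagating logics also have

$$d'q=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\Big(d'B_r\wedge\bigwedge_{s\in R[{\sim}q],\,s>r}\overline{dB_s}\Big). \tag{3}$$

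Inference proceeds in *stages*. At stage $0$ all values are $\frac12$, and each later stage evaluates the right-hand sides at the preceding stage. The limit gives the conclusions of $D$. It is the least solution of the equations, in the order that places $\frac12$ below $0$ and $1$. From the inclusion theorem (Billington et al. 2010) we need only that, in the limit,

$$\Delta q\le dq\le d'q. \tag{4}$$

The strict rules of $D$ are *acyclic* if the literals can be ordered so that, in each strict rule, the body precedes the head.

## 3 Simulating Defeasible Logics

From now on $F$ denotes a set of added facts, and $D+F$ is the result of adding them to $D$. The following is Maher's simulation with respect to addition of facts. It is the only kind of simulation we consider.

**Definition 1.** A theory $T$ in $\mathbf{DL}(e)$ *simulates* $D$ in $\mathbf{DL}(d)$ if the following holds for every set $F$ of facts that avoids the propositions occurring in $T$ but not in $D$. For each literal $q$ in the language of $D+F$, the value of $\Delta q$ is the same in $T+F$ and $D+F$, and $eq$ in $T+F$ equals $dq$ in $D+F$.

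A *priority* is a pair in the superiority relation. A rule is *inferior* if some opposing rule is superior to it. Our upper bounds count priorities. Our lower bounds count inferior rules, so they apply to priorities too, and they do not depend on how the relation is written down.

The lower bounds use only the preservation of positive defeasible conclusions when positive literals are added. All the theories that witness them have no priorities, so they mean the same in $\mathbf{DL}(\partial)$ and $\mathbf{DL}(\partial^*)$. A *propagating simulation* of such a theory is a simulation of this blocking reading in $\mathbf{DL}(\delta)$ or $\mathbf{DL}(\delta^*)$. Every statement about propagating simulations holds for each of the two logics.

## 4 Simulation with Few Priorities

We use two devices, each costing one priority. In both, $y$ is a new proposition.

- To *shield* a strict rule for $y$, add the defeater $\leadsto\neg y$ and make it superior to that rule. This is essentially the device of Maher (2012) for recognizing strict conclusions.
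- To *negate* $x$ by $y$, add $\Rightarrow y$ and $x\leadsto\neg y$, and make the second rule superior to the first.

A gate $y$ with inputs $x_1,\dots,x_k$ is *coded* by the rule $x_1,\dots,x_k\Rightarrow y$ if it is an AND gate, and by the rules $x_i\Rightarrow y$ if it is an OR gate. A NOT gate is coded by the second device.

**Definition 2.** Let $D$ be a theory in $\mathbf{DL}(d)$. The theory $T(D)$ has the following parts.

1. The facts of $D$.
2. For each strict rule $b_1,\dots,b_k\to q$ of $D$, the rule $yes(b_1),\dots,yes(b_k)\to q$.
3. For each literal $q$, the shielded rule $q\to yes(q)$, and the negation of $yes(q)$ by $no(q)$.
4. For each subformula $\varphi$ of the equations (2) and (3) for $D$, propositions $pos(\varphi)$ and $neg(\varphi)$, defined as follows.
   - If $\varphi$ is $\Delta q$, they are $yes(q)$ and $no(q)$.
   - If $\varphi=\bigwedge_i\varphi_i$, then $pos(\varphi)$ is coded as the AND of the $pos(\varphi_i)$, and $neg(\varphi)$ as the OR of the $neg(\varphi_i)$. Disjunctions are dual.
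   - If $\varphi=\overline\psi$, the rules are $neg(\psi)\Rightarrow pos(\varphi)$ and $pos(\psi)\Rightarrow neg(\varphi)$.
   - If $\varphi$ is $dq$ or $d'q$, with right-hand side $\psi$, the rules are $pos(\psi)\Rightarrow pos(\varphi)$ and $neg(\psi)\Rightarrow neg(\varphi)$.
5. For each literal $q$, the rule $pos(V(q))\Rightarrow q$.

Following Maher (2013), the aim is to make provability and support coincide on the auxiliary propositions. Part 3 achieves this for the strict conclusions. Part 4 then tracks success and failure separately, so it has no conflicts to resolve.

When the strict rules are acyclic we can do better. Fischer (1975) constructed, in time polynomial in $k$, a circuit that outputs the negations of its $k$ inputs and has at most $\lceil\log_2(k+1)\rceil$ NOT gates. We call it an *inverter*.

**Definition 3.** $T'(D)$ is obtained from $T(D)$ by replacing parts 3 and 5 with the following. Here $p$ ranges over the propositions of $D$, and $q\in\{p,\neg p\}$.

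1. The rules $p\to some(p)$ and $\neg p\to some(p)$, and the shielded rule $some(p)\to any(p)$.
2. A coded inverter with inputs $any(p)$ and outputs $none(p)$.
3. The rules $q,any(p)\to yes(q)$.
4. A coded inverter with inputs $yes(q)$ and outputs $no(q)$.
5. The rules $pos(V(q)),none(p)\Rightarrow q$.

One shield now serves both $p$ and $\neg p$. Once either is strictly proved, $none(p)$ turns off the defeasible rules for both, and the two can then be told apart without a shield.

**Theorem 4.** *Let $D$ be a theory with $n\ge1$ propositions, in any of the four logics. The following simulations of $D$ can be computed in polynomial time.*

*(a) In either blocking logic, $T(D)$ with all its priorities deleted.*

*(b) In either propagating logic, $T(D)$, which has $4n$ priorities.*

*(c) In either propagating logic, provided the strict rules of $D$ are acyclic, $T'(D)$, which has at most $n+2\lceil\log_2(n+1)\rceil+1$ priorities.*

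The proof does not rely on the earlier transformations. This matters because the simulation of blocking printed in the arXiv version of Maher (2013) needs a correction. It shares one proposition $undefeated(q)$ among all rules for $q$, and so loses $q$ in the theory $r_1:\ \Rightarrow q$, $r_2:\ \Rightarrow q$, $s:\ \Rightarrow\neg q$ with $r_1>s$.

## 5 Priorities over Strict Rules are Necessary

Turning a defeasible conclusion into a fact can cause another conclusion to be lost. That is, cautious monotony can fail.

**Example 5.** Consider the rules

$$\Rightarrow x\qquad x\to s\qquad \leadsto\neg s\qquad \Rightarrow p\qquad s\leadsto\neg p.$$

We conclude $+\partial x$, $-\partial s$ and $+\partial p$. If $x$ is added as a fact, we conclude $+\Delta s$ and hence $-\partial p$.

This needs no priority in a blocking logic. In a propagating logic, each such event uses up an inferior strict rule. Call a literal *guarded* in $T$ if it is the head of an inferior strict rule. Let $G(F)$ be the set of guarded literals $q$ with $T+F\vdash-\Delta q$. By (1), $G(F)$ can only shrink as $F$ grows.

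**Lemma 6.** *Let $e\in\{\delta,\delta^*\}$ and $F\subseteq F'$. Suppose that $T+F\vdash+eq$ for every $q\in F'$, and that some conclusion $+ep$ of $T+F$ is not a conclusion of $T+F'$. Then $G(F')\subsetneq G(F)$.*

The next theory fits almost one such event into each proposition.

**Definition 7.** For $n\ge4$, the theory $L_n$ has propositions $x_1,\dots,x_n$ and the following rules.

1. $x_{j+1}\to\neg x_j$ and $\neg x_{j+1}\Rightarrow\neg x_j$, for $1\le j<n$.
2. $\Rightarrow\neg x_n$.
3. $\neg x_1,\dots,\neg x_{j-3}\Rightarrow x_j$, for $1\le j\le n$. The body is empty when $j\le3$.

**Theorem 8.** *Every propagating simulation of $L_n$ has at least $n-3$ inferior strict rules.*

The strict rules of $L_n$ are acyclic, so Theorem 4(c) is optimal up to its logarithmic term. Moreover, $T'(D)$ has exactly $n$ inferior strict rules, which is within three of the best possible in the worst case.

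## 6 Simulation of Theories without Strict Rules

Theorem 8 might appear to be an artefact of strict rules. We now show that linear growth persists without them.

**Definition 9.** The theory $P_n$ consists of the rule $\Rightarrow u_1^0$ and the following rules, for $1\le i\le2n$ and $c\in\{0,1\}$.

1. $u_i^c\Rightarrow x_i^c$.
2. $\Rightarrow z_i$ and $x_i^0,x_i^1\Rightarrow\neg z_i$.
3. $u_i^c,z_i\Rightarrow u_{i+1}^c$ and $u_i^c,x_i^0,x_i^1\Rightarrow u_{i+1}^{1-c}$.

Position $i$ is marked by adding both $x_i^0$ and $x_i^1$ as facts. The proposition $u_i^c$ says that the number of earlier marks has parity $c$.

At an unmarked position, one of $x_i^0$ and $x_i^1$ is concluded anyway. Unless a guarded literal reveals the absence of the mark, a simulation must detect it by showing that the other one is unsupported. Which of the two this is depends on all the earlier marks. The proof shows that the inferior rules must therefore record a constant fraction of the information in the marks.

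**Theorem 10.** *The theory $P_n$ has size $O(n)$ and consists only of defeasible rules, with no priorities. Every propagating simulation of $P_n$ has at least $n/12$ inferior rules.*

## 7 Trading Priorities for Size

Maher (2012) requires simulations with respect to addition of facts to be polynomial. This requirement can raise the number of priorities from any positive value to any larger one. We first turn a monotone circuit into a theory. Circuits in this section have binary AND and OR gates and constants, and an input assignment is identified with a set.

**Definition 11.** Let $C$ be a monotone circuit with inputs $s_u$, for $u\in U$, and designated nodes $g_1,h_1,\dots,g_b,h_b$. Treating the nodes as propositions, $D(C)$ has the following rules.

1. $\Rightarrow x_u$, $\ x_u\to s_u$ and $\leadsto\neg s_u$, for $u\in U$.
2. The rules coding the gates of $C$.
3. $\leadsto\neg alarm$ and, for each gate $g$, the rules $g\to alarm$ and $\neg g\to alarm$.
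4. $g_j\Rightarrow p_j$, $\ h_j\leadsto\neg p_j$ and $alarm\leadsto\neg p_j$, for $1\le j\le b$.

If the facts $\{x_u:u\in S\}$ are added, then $+\partial p_j$ is concluded exactly when $g_j(S)=1$ and $h_j(S)=0$. Part 3 deals with additions that interfere with the gates.

**Definition 12.** Let $1\le a<b$ and $m\ge2$, and put $k=b-a+1$. The set $U$ consists of disjoint blocks $U_1,\dots,U_k$ and further elements $y_{k+1},\dots,y_b$. Each block contains the $m^2$ edges of a copy of $K_{m,m}$ and $m^2$ padding elements. Within a block, let $X$ be the family of perfect matchings, and let $Y$ be the family of sets of size $m^2$ that contain no perfect matching. Define

$$Q_j=\begin{cases}\{S\subseteq U: S\cap U_j\in X\text{ and }S\cap U_i\in Y\text{ for all }i<j\}&\text{if }j\le k,\\ \{S\subseteq U:y_j\notin S\}&\text{if }j>k.\end{cases}$$

Then $D_{a,b,m}=D(C)$, where $C$ is the monotone circuit of Appendix D, in which $g_j\wedge\overline{h_j}$ is the indicator of $Q_j$.

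No member of one of $Q_1,\dots,Q_k$ is contained in a member of another, so one guarded literal can serve them all. But a simulation that economizes in this way must recognize perfect matchings with its strict rules, which are monotone.

**Theorem 13.** *For $1\le a<b$ and $m\ge2$, the theory $D=D_{a,b,m}$ has no priorities and has size $b\cdot m^{O(1)}$. Among its propagating simulations:*

*(a) none has fewer than $a$ inferior rules;*

*(b) one has $a$ priorities and size $b\cdot2^{O(m^2)}$;*

*(c) all those with fewer than $b$ inferior rules have size at least $2^{m^{1/3-o(1)}}$;*

*(d) one has $b$ priorities and size $O(|D|)$.*

*The asymptotic terms are independent of $a$ and $b$.*

Part (c) rests on the monotone circuit lower bound of Cavalar et al. (2025). The nearest analogues concern negations in circuits. Sung and Tanaka (2002) obtained an exponential gap from the removal of one negation. Jukna (2004) and Kardeş (2026) use disjoint copies of a hard function to exhaust the available negations, and we use the same idea for guarded literals.

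**Corollary 14.** *The following hold in each propagating logic.*

*(a) For every $k\ge0$, some theory with $k+1$ priorities cannot be simulated in that logic with $k$ priorities.*

*(b) For every fixed $k\ge1$, there are priority-free theories, of unbounded size $N$, that have propagating simulations of size $O(N)$ with $k+1$ priorities. Propagating simulations with $k$ priorities exist, but have size $2^{N^{\Omega(1)}}$.*

*(c) There are priority-free theories, of unbounded size $N$, that have propagating simulations with one priority, but whose polynomial-size propagating simulations need $N/(\log N)^{O(1)}$ priorities.*

## 8 Conclusions

The equal expressiveness of the logics of **DL** under addition of facts depends on the superiority relation in one direction only. Priorities add nothing to the blocking logics, whereas in the propagating logics each further priority adds expressiveness. The table gives the worst-case number of priorities needed to simulate a blocking theory with $n$ propositions.

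| Theory simulated | In a blocking logic | In a propagating logic |
|---|---|---|
| defeasible rules only | $0$ | $\Theta(n)$ |
| acyclic strict rules | $0$ | between $n-3$ and $n+O(\log n)$ |
| arbitrary | $0$ | between $n-3$ and $4n$ |

We have not determined the leading constant when the strict rules are cyclic, nor whether the logarithmic term is necessary. Theorem 13 does not cover the case $a=0$.

# Appendix

The four parts of the appendix correspond to Sections 4–7.

## A Simulation with Few Priorities

We use two standard properties of least solutions. Naming a subformula by a new unknown does not change the least solution. Also, on any subset of the unknowns, the least solution is the least solution of their own equations once the other unknowns are given their final values.

**Lemma 15.** *In every theory and each of the four logics, $V(q)\le\overline{V({\sim}q)}$.*

*Proof.* By the symmetry between $q$ and ${\sim}q$, it suffices to show that $W(q)=1$ implies $W({\sim}q)=0$. We use (4) throughout.

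For team defeat, consider the rules $r\in R_{sd}[q]$ with $dB_r=1$, and choose one that is maximal in the transitive closure of $>$. If $s$ opposes $r$ and $s>r$, then none of these rules is superior to $s$. Hence $d'B_s=0$, and so $dB_s=0$. Since $d'B_r=1$, the conjunct of $W({\sim}q)$ for $r$ is $0$.

For individual defeat, choose $r$ whose disjunct in $W(q)$ is $1$, and let $s\in R_{sd}[{\sim}q]$. If $r\not>s$ then $dB_s=0$. If $r>s$ then $s\not>r$, and $d'B_r=1$. In both cases the disjunct of $W({\sim}q)$ for $s$ is $0$. ∎

*Proof of Theorem 4.* The counts and the time bound are immediate from the definitions, since $\lceil\log_2(2n+1)\rceil\le\lceil\log_2(n+1)\rceil+1$.

Fix an addition $F$ and the tag $e$ of the simulating logic. Propositions of $F$ outside $D$ occur in no rule and can be ignored. Call $y$ *tight with value $v$* if $ey=e'y=v$ in the simulating theory with $F$ added.

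Suppose the only rule for a new proposition $y$ is shielded. The defeater has an empty body, so it makes the second disjunct of (2) and of (3) equal to $0$. Thus $y$ is tight with value $\Delta y$. Next suppose that $y$ negates $x$, and $x$ is tight with value $v$. Then $ey=\overline{e'x}$ and $e'y=\overline{ex}$, so $y$ is tight with value $\overline v$. In both devices the priority affects only (3), so both statements hold in a blocking logic without it.

*Parts (a) and (b).* In $T(D)+F$ we have $\Delta yes(q)=\Delta q$. Substituting this into the equations for the literals of $D$ gives the equations (1) of $D+F$. So the strict conclusions agree, and $yes(q)$ and $no(q)$ are tight with values $\Delta q$ and $\overline{\Delta q}$.

The other propositions of part 4 have no strict rules and no opposing rules. Their $e$-values and their $e'$-values are therefore each the least solution of the same system of AND and OR equations. Iterate this system from $\frac12$. At every step $neg(\varphi)$ is the complement of $pos(\varphi)$, and the $pos(\varphi)$ follow the equations of $D+F$ with all subformulas named. Hence $pos(\varphi)$ is tight, with the value that $\varphi$ has in $D+F$.

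Now let $q$ be a literal of $D$, and let $V$ refer to $D+F$. The rules of $T(D)$ for $q$ and ${\sim}q$ have tight bodies and no priorities. The defeasible rule for $q$ has body value $V(q)$. The disjunction $A(q)$ of the body values of the strict rules for $q$ is at most $\Delta q$. Therefore

$$\begin{aligned}eq&=\Delta q\vee\Big(\overline{\Delta{\sim}q}\wedge\big(V(q)\vee A(q)\big)\wedge\overline{V({\sim}q)}\wedge\overline{A({\sim}q)}\Big)\\&=\Delta q\vee\big(V(q)\wedge\overline{V({\sim}q)}\big)\\&=\Delta q\vee V(q),\end{aligned}\tag{5}$$

where the last step is Lemma 15. This is the value of $dq$ in $D+F$.

*Part (c).* Here $\Delta yes(q)=\Delta q\wedge(\Delta p\vee\Delta\neg p)=\Delta q$, so again the strict conclusions agree. By acyclicity every $\Delta q$ is $0$ or $1$. Thus $any(p)$ is tight with the Boolean value $\Delta p\vee\Delta\neg p$. By induction through the first inverter, $none(p)$ is tight with the complementary value.

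We claim that $yes(q)$ is tight with value $\Delta q$. By (4), it suffices to show that $\Delta q=0$ implies $e'yes(q)=0$. We use induction along the order that witnesses acyclicity. If $any(p)$ has value $0$, the claim is immediate. Otherwise $none(p)$ has value $0$, so the body of the defeasible rule for $q$ has $e'$-value $0$. Each strict rule for $q$ contains some $yes(b)$ with $b$ earlier than $q$ and $\Delta b=0$, so its body also has $e'$-value $0$. Hence $e'q=0$, and so $e'yes(q)=0$.

The second inverter now makes $no(q)$ tight with value $\overline{\Delta q}$, and part 4 of Definition 2 behaves as before. The calculation (5) applies with $V(q)\wedge\overline{\Delta q}$ in place of $V(q)$, and likewise for ${\sim}q$. Since $\Delta q$ is Boolean, its result is again $\Delta q\vee V(q)$. ∎

## B Priorities over Strict Rules are Necessary

Fix a theory $T$ and $e\in\{\delta,\delta^*\}$. Say that $q$ is *refuted under $F$* if $T+F\vdash-e'q$. By (4), a refuted literal has $\Delta q=eq=0$. Let $K(F)$ be the set of rules $r$ for which some opposing rule $s>r$ has $eB_s=1$ in $T+F$. By (3), $q$ is refuted under $F$ exactly when $T+F\vdash-\Delta q$ and every rule in $R_{sd}[q]$ either has a refuted body literal or lies in $K(F)$.

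**Lemma 16.** *Suppose that $G(F)=G(F')$, and that no literal of $F'$ is refuted under $F$ by stage $h$.*

*(a) If $F\subseteq F'$, then every conclusion $+eq$ or $-e'q$ drawn from $T+F$ by stage $h$ is a conclusion of $T+F'$.*

*(b) If $K(F)=K(F')$, then every $q\notin F'$ that is refuted under $F$ by stage $h+1$ is refuted under $F'$.*

*Proof.* We first establish the following.

> ($\ast$) Suppose that $T+F\vdash-\Delta q$ and $q\notin F'$, and that every rule in $R_{sd}[q]$ has a body literal refuted under $F'$ or lies in $K(F')$. Then $q$ is refuted under $F'$.

We need only show $T+F'\vdash-\Delta q$. If $q$ is guarded, this holds because $q\in G(F)=G(F')$. Otherwise no strict rule for $q$ lies in $K(F')$. Each of them then has a body literal $l$ that is refuted under $F'$, and so $T+F'\vdash-\Delta l$. Also $q$ is not a fact of $T$ or of $F'$. Thus (1) gives $-\Delta q$, which proves ($\ast$).

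(a) We use induction on the stage $g\le h$. Suppose $-e'q$ is drawn at stage $g$. Then $q\notin F'$ by hypothesis. The premises of the forms $+e$ and $-e'$ hold under $F'$ by induction, so ($\ast$) applies.

Suppose $+eq$ is drawn at stage $g$. If it comes from $+\Delta q$, it persists because $F\subseteq F'$. Otherwise $V(q)=1$ at stage $g-1$. By induction $W(q)=1$ under $F'$, so it remains to show $T+F'\vdash-\Delta{\sim}q$. At stage $g-1$ we have $-\Delta{\sim}q$, and each rule for ${\sim}q$ either has a refuted body literal or is inferior to a rule for $q$ whose body is proved. By (3), ${\sim}q$ is refuted under $F$ by stage $g$. By the preceding paragraph it is refuted under $F'$, which gives $-\Delta{\sim}q$.

(b) We use induction on the stage $g\le h+1$ at which $q$ is refuted. Each rule in $R_{sd}[q]$ lies in $K(F)=K(F')$, or has a body literal refuted by stage $g-1\le h$. Such a literal is not in $F'$, so by induction it is refuted under $F'$. Now apply ($\ast$). ∎

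*Proof of Lemma 6.* No literal of $F'$ is refuted under $F$. If $G(F')=G(F)$, then Lemma 16(a), with $h$ large, gives $T+F'\vdash+ep$. This is a contradiction. ∎

*Proof of Theorem 8.* Let $F_i=\{x_1,\dots,x_i\}$, for $1\le i\le n-2$. In $L_n+F_i$ the strictly proved literals are $x_1,\dots,x_i$ and $\neg x_1,\dots,\neg x_{i-1}$. All other literals have $\Delta$-value $0$. In particular we have $-\partial\neg x_i$.

For $j\ge i+3$, the rule for $x_j$ contains $\neg x_i$ and fails. By downward induction we obtain $+\partial\neg x_j$ for these $j$. Consequently both $x_{i+2}$ and $\neg x_{i+2}$ have a rule whose body is proved, and we obtain $-\partial$ for both. Then both rules for $\neg x_{i+1}$ fail, and we obtain $+\partial x_{i+1}$.

So, for $1\le i\le n-3$, the addition $F_i$ yields $+\partial x_{i+1}$ and $+\partial\neg x_{i+3}$, while $F_{i+1}$ yields $-\partial\neg x_{i+3}$. In any propagating simulation, Lemma 6 gives

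$$G(F_1)\supsetneq G(F_2)\supsetneq\dots\supsetneq G(F_{n-2}).$$

Hence there are at least $n-3$ guarded literals. ∎

## C Simulation of Theories without Strict Rules

For $w\in\{0,1\}^{2n}$, let $F_w=\{x_i^0,x_i^1:w_i=1\}$ and let $\pi_i(w)=w_1\oplus\dots\oplus w_{i-1}$. By induction on $i$, all values in $P_n+F_w$ under $\partial$ are Boolean, and:

- $+\partial u_i^c$ holds iff $c=\pi_i(w)$;
- $+\partial x_i^c$ holds iff $w_i=1$ or $c=\pi_i(w)$;
- $+\partial z_i$ holds iff $w_i=0$.

Fix a propagating simulation $T$ of $P_n$ with $k$ inferior rules. The *profile* of $w$ is the pair $(G(F_w),K(F_w))$. There are at most $4^k$ profiles. Position $j$ is *quiet* for $w$ if $w_j=0$ and changing $w_j$ to $1$ does not change $G(F_w)$.

**Lemma 17.** *Let $j\ge2$ be quiet for $w$, and let $w_{j-1}=1$. Suppose that $w'$ has the same profile as $w$, agrees with $w$ before position $j-1$, and has $w'_j=0$. Then $w'_{j-1}=1$.*

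*Proof.* Let $w^+$ be $w$ with position $j$ changed to $1$. Then $\pi_l(w^+)\ne\pi_l(w)$ for all $l>j$.

Suppose neither $x_j^0$ nor $x_j^1$ is refuted under $F_w$. Then Lemma 16(a) carries the conclusion $+e\,u_{2n+1}^{\pi_{2n+1}(w)}$ from $F_w$ to $F_{w^+}$, which is impossible. So let $h$ be least such that some $x_j^c$ is refuted under $F_w$ by stage $h+1$. A proved literal is not refuted, so $c\ne\pi_j(w)$.

By Lemma 16(a), everything refuted under $F_w$ by stage $h$ is also refuted under $F_{w^+}$. For $l>j$, each of $x_l^0$ and $x_l^1$ is proved under at least one of $F_w$ and $F_{w^+}$. So neither is refuted under $F_w$ by stage $h$.

Now suppose $w'_{j-1}=0$. Every literal of $F_{w'}$ then either has position greater than $j$ or belongs to $F_w$. Hence none is refuted under $F_w$ by stage $h$. Since $x_j^c\notin F_{w'}$, Lemma 16(b) shows that $x_j^c$ is refuted under $F_{w'}$. But $\pi_j(w')=1-\pi_j(w)=c$, so $x_j^c$ is proved under $F_{w'}$. This is a contradiction. ∎

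*Proof of Theorem 10.* Write $w=(v_1,t_1,\dots,v_n,t_n)$, and let

$$I(v,t)=\{i: v_i=1\text{ and position }2i\text{ is quiet for }w\}.$$

We first find $t$ for which this set is large on average. Choose, uniformly and independently, a vector $v$, an ordering $i_1,\dots,i_n$ of $\{1,\dots,n\}$, and a number $\ell\in\{0,\dots,n-1\}$. Let $t$ be the indicator of $\{i_1,\dots,i_\ell\}$.

For fixed $v$ and a fixed ordering, $G$ shrinks at most $k$ times as the positions $2i_1,\dots,2i_n$ are marked in turn. So position $2i_{\ell+1}$ fails to be quiet with probability at most $k/n$. Given $v$ and $t$, the index $i_{\ell+1}$ is uniform among the at most $n$ zeros of $t$. Hence the expected number of indices $i$ with $t_i=0$ and $2i$ not quiet is at most $k$. The expected number of indices with $v_i=1$ and $t_i=0$ is $(n+1)/4$. We can therefore fix $t$ so that

$$\mathbb E_v\,|I(v,t)|\ge n/4-k.$$

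For this $t$, partition the vectors $v$ by profile, and consider the tree of prefixes of one class. Let $v$ be in the class and let $i\in I(v,t)$. By Lemma 17 with $j=2i$, the node $v_1\dots v_{i-1}$ has only one child. So a walk from the root that tosses a fair coin at each branching node reaches $v$ with probability at least $2^{|I(v,t)|-n}$. These probabilities sum to $1$ within each class. Summing over the classes and using convexity,

$$4^k\ \ge\ \sum_v2^{|I(v,t)|-n}\ =\ \mathbb E_v\,2^{|I(v,t)|}\ \ge\ 2^{n/4-k}.$$

Thus $k\ge n/12$. ∎

## D Trading Priorities for Size

We use two results on circuits.

- **Berkowitz (1982).** Let $Z$ be a family of $\ell$-element subsets of an $M$-element set, recognized by a Boolean circuit of size $s$. Then the *slice function* "$S\in Z$ or $|S|>\ell$" has a monotone circuit of size polynomial in $s$ and $M$.
- **Cavalar et al. (2025, Theorem 1).** A monotone circuit that decides whether a subgraph of $K_{m,m}$ has a perfect matching has size at least $2^{m^{1/3-o(1)}}$.

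We also use the elementary fact that the *threshold function* "$|S|>\ell$" has a monotone circuit of size $O(M^2)$.

The circuit $C$ of Definition 12 is built as follows. The families $X$ and $Y$ consist of sets of sizes $m$ and $m^2$ respectively, and both are recognizable in polynomial time. For $j\le k$, let $g_j$ be the conjunction of the slice functions for $Y$ on $U_1,\dots,U_{j-1}$ and the slice function for $X$ on $U_j$. Let $h_j$ be the disjunction of the corresponding threshold functions. For $j>k$, let $g_j=1$ and let $h_j$ be the input for $y_j$. Then $g_j\wedge\overline{h_j}$ is the indicator of $Q_j$. By sharing the initial conjunctions and disjunctions, $C$ and $D(C)$ have size $b\cdot m^{O(1)}$.

**Lemma 18.** *Let $C'$ be a monotone circuit on the inputs of $C$, with nodes $g'_j$ and $h'_j$ such that $g'_j\wedge\overline{h'_j}=g_j\wedge\overline{h_j}$ for $1\le j\le b$. Suppose there are $r$ distinct nodes among the $h'_j$. Then $D(C)$ has a propagating simulation with $r$ priorities and size $O(|D(C)|+|C'|)$.*

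*Proof.* Keep parts 1–3 of $D(C)$. Add two copies of $C'$, with new gates and the inputs $s_u$. Code one copy by defeasible rules and the other by the corresponding strict rules. For each of the $r$ nodes $h'$ in the strict copy, add $h'\to o(h')$ and $alarm\to o(h')$, and the shielded rule $o(h')\to stop(h')$. Replace part 4 by the rules $g'_j\Rightarrow p_j$, using the defeasible copy, and $stop(h'_j)\leadsto\neg p_j$.

Fix any addition $F$. The strict conclusions on the language of $D(C)$ are Boolean and are unchanged. Negative literals have no strict or defeasible rules, so their defeasible values equal their strict values in both theories. The same equality holds for $s_u$ and $alarm$, because of the defeaters against them. The $x_u$ and the gates of $C$ have no opposing rules, so they satisfy the same equations (2) in both theories. Only the $p_j$ remain.

Let $S=\{u:\Delta s_u=1\}$ and $\alpha=\Delta\,alarm$. If $\alpha=0$, then no gate of $C$ or negation of a gate is a fact, so each gate takes its value on $S$. If $\alpha=1$, the defeater on $alarm$ applies. Hence in $D(C)+F$ we have

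$$\partial p_j=\Delta p_j\vee\big(\overline{\Delta\neg p_j}\wedge\overline\alpha\wedge g_j(S)\wedge\overline{h_j(S)}\big).$$

In the new theory, the defeasible copy of $g'_j$ has $e$-value $g'_j(S)$, and $stop(h'_j)$ is tight with value $h'_j(S)\vee\alpha$. So $ep_j$ is given by the same expression with $g'_j$ and $h'_j$ in place of $g_j$ and $h_j$, and the two values agree. ∎

*Proof of Theorem 13.* Part (d) is Lemma 18 with $C'=C$.

*Part (b).* For $j>k$, keep $g_j$ and $h_j$. For $j\le k$, let $g'_j(S)$ say that $S$ contains a member of $Q_j$, and let every $h'_j$ be the single node

$$h'=\bigvee_{i\le k}(g'_i\wedge h_i).$$

Using disjunctive normal forms within the blocks, this takes $b\cdot2^{O(m^2)}$ gates. There are $1+(b-k)=a$ distinct nodes $h'_j$.

Let $j\le k$. If $g'_j(S)=1$ and $h'(S)=0$, then $h_j(S)=0$, and so $S\in Q_j$. Conversely, let $S\in Q_j$. Then $g'_j(S)=1$ and $h_j(S)=0$. For $i<j$ we have $g'_i(S)=0$, because no member of $Y$ contains a member of $X$. For $j<i\le k$ we have $g'_i(S)=0$, because members of $X$ are smaller than members of $Y$. Thus $h'(S)=0$, and Lemma 18 applies.

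*Part (a).* Let $T$ be a propagating simulation. For $S\subseteq U$, let $H(S)$ be the number of guarded literals of $T$ outside $G(\{x_u:u\in S\})$. The function $H$ is monotone, and is bounded by the number of inferior rules. Under these additions every $x_u$ is concluded, and $p_j$ is concluded iff $S\in Q_j$. So Lemma 6 gives

$$S\subseteq S',\quad S\in Q_j,\quad S'\notin Q_j\quad\Longrightarrow\quad H(S')>H(S).\tag{6}$$

Start from a perfect matching in $U_1$, add a padding element of $U_1$, and then add $y_{k+1},\dots,y_b$ in turn. By (6), $H$ increases $a$ times.

*Part (c).* Suppose $T$ has fewer than $b$ inferior rules, so that $H<b$.

Each condition $H(S)\ge j$ has a monotone circuit of size $O(|T|^2)$. To see this, let $N_h(q)$ say that $-\Delta q$ has not been inferred by stage $h$. Then $N_0(q)=1$ and

$$N_{h+1}(q)=[q\text{ is a fact}]\vee\bigvee_{r\in R_s[q]}\ \bigwedge_{l\in B_r}N_h(l).$$

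This recurrence is monotone in $S$, uses $O(|T|)$ gates per stage, and stabilizes within $O(|T|)$ stages. A threshold function applied to the guarded literals completes the circuit.

Call $j\in\{0,\dots,k\}$ *attainable* if some $Z\subseteq U_1\cup\dots\cup U_j$ meets each of these blocks in a member of $Y$ and has $H(Z)\ge j$. Clearly $0$ is attainable. If $k$ were attainable, then adding $y_{k+1},\dots,y_b$ would give $H\ge b$, by (6). So there is some $j\le k$ that is not attainable while $j-1$ is, say by $Z$.

Fix a padding element $z\in U_j$. For a set $E$ of edges of $U_j$, define

$$f(E)=\big[H(Z\cup E\cup\{z\})\ge j\big].$$

If $E$ contains a perfect matching $M$, then $Z\cup M\in Q_j$ and $Z\cup E\cup\{z\}\notin Q_j$. By (6) and the monotonicity of $H$, we have $f(E)=1$.

If $E$ contains no perfect matching, then $|E|<m^2$, so $E\cup\{z\}$ can be padded to a member of $Y$. Then $f(E)=1$ would make $j$ attainable, and so $f(E)=0$.

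Thus $f$ is the perfect matching function, and it has a monotone circuit of size $O(|T|^2)$. The bound of Cavalar et al. gives $|T|\ge2^{m^{1/3-o(1)}}$. ∎

*Proof of Corollary 14.* For (a), take the simulation in Theorem 13(b) with $a=k+1$. Its language includes that of $D$, so a simulation of it with $k$ priorities would contradict Theorem 13(a).

For (b), take $a=k$ and $b=k+1$, and let $m$ grow.

For (c), take $a=1$ and $m=\lceil(\log_2b)^4\rceil$, and let $b$ grow. Then $b\le N\le b(\log b)^{O(1)}$. Every propagating simulation with fewer than $b$ priorities has size at least $2^{(\log b)^{4/3-o(1)}}=N^{\omega(1)}$. ∎
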